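# Evaluating Gaussian Probabilities of Polytopes with the Square Root of the Dimension in the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Gaussian measure of any polyhedron with $m$ facets in $\mathbb R^n$ can be evaluated deterministically, to relative error $\varepsilon$, in time $n^{O(n)}\exp\big(2\sqrt{n\ln m\ln(1/\varepsilon)}\big)$ times a fixed polynomial in the input length and $1/\varepsilon$. For $\varepsilon=1/m$ this lowers the exponent of $m$ from about $n/2$ to $2\sqrt n+O(1)$. The algorithm rests on a bound for the number of simplices needed to fill most of a polytope, which we prove optimal up to a constant in the exponent. An exponent of order $\sqrt n$ is also obtained for an explicit cubature rule, and for Bellman's equation of a linear Gaussian system with $n$ states, linear path constraints and degenerate noise.

## I. Introduction

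Chance constrained control and stochastic verification require the probability that a Gaussian vector in $\mathbb R^n$ satisfies $m$ linear inequalities. Random sampling estimates such integrals efficiently [3], but its answer is only correct with high probability. Jones and Peet [1] sought a deterministic method whose error is bounded in advance for every polytope. They wrote the integral as the value of a Markov decision process, smoothed the terminal cost and discretized the state. For error $\varepsilon$ their grid has $\varepsilon^{-\Theta(m)}$ points, since their state has dimension $m$. In this paper we ask whether a guaranteed error requires an exponent proportional to the dimension, and we show that it does not.

To our knowledge, every earlier deterministic bound for general polytopes has an exponent at least linear in $n$ when $\varepsilon=1/m$. Exact methods list the faces, of which there can be on the order of $m^{\lfloor n/2\rfloor}$ [4], [5]. Approximations that use only convexity need on the order of $\varepsilon^{-(n-1)/2}$ faces [6], [7], and the volume algorithm of [8] has exponent $n$. The method of Genz [2] is designed for rectangles. Pseudorandom generators [9], [10] are efficient in $n$, but they give additive error and their cost is exponential in a power of $1/\varepsilon$. Recent algorithms treat special integrands [11] or truncated cubes [12], or estimate volume within a factor exponential in $n$ [13]. Grid methods for path constraints [14] also have an exponent linear in the state dimension.

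Our bounds are expressed through
$$\Psi=\min\Big\{n\ln\tfrac1\varepsilon,\ \sqrt{n\ln m\,\ln\tfrac1\varepsilon},\ n\ln m\Big\}.$$
The first term corresponds to a grid and the last to an exact triangulation. The middle term is new, and it is the smallest whenever $m^{-n}<\varepsilon<m^{-1/n}$.

Theorem 1 shows that the number of simplices needed to fill all but a fraction $\varepsilon$ of a polytope is $\exp(\Theta(\Psi+n\ln n))$ in the worst case. In particular, in fixed dimension about $m^{2\sqrt n}$ of the vertices always span all but $1/m$ of the volume. Theorem 2 turns this into a relative error algorithm for Gaussian probabilities, with no assumption on conditioning or on the size of the probability. Theorem 3 gives one explicit point set that works for all polyhedra with $m$ facets. Theorem 4 treats constraints spread over a long horizon, with only the square root of the state dimension in the exponent.

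The idea is to fill the polytope with a coarse grid, project the leftover points onto the facets, and repeat inside each facet. Each repetition multiplies the number of cases by $m$ and multiplies the error by a small factor. The grids need not get finer, because superimposing them only adds their hyperplanes.

Several ingredients are classical. Decomposition into pyramids is used for exact volumes in [15]. Flags of faces govern the approximation of a fixed polytope as $\varepsilon\to0$ [16], whereas we need bounds uniform over polytopes. Multiplying coarse errors is also the principle of sparse grids [17]. Our lower bound uses products of discretized paraboloids; products of balls are studied in a related setting in [18]. The point set in Theorem 3 is Korobov's [19], and the selection step in Theorem 4 is greedy approximation in Hilbert space, also known as herding [20], [21].

Section II fixes notation. Section III introduces a Markov chain on the faces of a polytope, and Section IV uses it to prove the geometric theorem. Sections V and VI treat Gaussian probabilities and Bellman's equation. Section VII concludes.

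## II. Notation

Throughout, $n\ge2$, $m\ge2$ and $0<\varepsilon\le1/2$. All constants hidden in $O(\cdot)$ are absolute. In statements about algorithms the data are rational, $L$ is their total bit length, and time means bit operations.

A *polyhedron* is a set $\{x:Ax\le b\}$, and a *polytope* is a bounded polyhedron. We write $\operatorname{aff}$ for affine hull and $\operatorname{relint}$ for relative interior. If a polytope has at most $m$ facets, then so does each of its faces.

A *packing* of $\mathcal P$ is a finite family of $n$-dimensional simplices in $\mathcal P$ with disjoint interiors. It is an *$\varepsilon$-packing* if its total volume is at least $(1-\varepsilon)\operatorname{vol}\mathcal P$. We denote by $N(n,m,\varepsilon)$ the least $N$ such that every $n$-dimensional polytope with at most $m$ facets has an $\varepsilon$-packing with at most $N$ simplices.

A *cell* of a finite family of hyperplanes is a connected component of the complement of their union.

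Since $(\ln\frac1\varepsilon)^j\le j!/\varepsilon$, we have
$$\big(n\ln\tfrac1\varepsilon\big)^{O(n)}\le n^{O(n)}/\varepsilon. \tag{1}$$

## III. Integration over a polytope can be written as a stopped Markov chain

Fix an $n$-dimensional polytope $\mathcal P$ and a positive integer $s$, and let $r=4n^2$. We first give each face its own coordinates. The following standard lemma is proved in the Appendix.

**Lemma 1.** For every face $F$ of dimension $d\ge1$ there is an affine bijection $u_F:\operatorname{aff}F\to\mathbb R^d$ with
$$[-1,1]^d\subseteq u_F(F)\subseteq[-r,r]^d.$$
For rational data it can be computed in polynomial time.

**Definition 1.** The *center* of $F$ is $c_F=u_F^{-1}(0)$. Tile $\mathbb R^d$ by the closed cubes of the grid $\frac1s\mathbb Z^d$. The *core* $\tilde F$ is the preimage under $u_F$ of the union of those cubes that lie in $u_F(F)$.

If $y\in(1-\frac1s)u_F(F)$, then $y+\frac1s[-1,1]^d\subseteq u_F(F)$ by convexity. Every grid cube containing $y$ therefore lies in $u_F(F)$, and so
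$$c_F+\big(1-\tfrac1s\big)(F-c_F)\subseteq\tilde F. \tag{2}$$

**Definition 2.** The *face chain* of an interior point $x$ of $\mathcal P$ starts at $(F_0,X_0)=(\mathcal P,x)$. Given $(F_t,X_t)$ with $t<n$, let $X_{t+1}$ be the point where the ray from $c_{F_t}$ through $X_t$ leaves $F_t$. Let $F_{t+1}$ be the facet of $F_t$ whose relative interior contains $X_{t+1}$. Thus
$$X_t=(1-R_t)c_{F_t}+R_tX_{t+1},\qquad 0<R_t<1. \tag{3}$$
The step is undefined if $X_t=c_{F_t}$ or if there is no such facet. The *stopping time* $\tau$ is the first $t<n$ with $X_t\in\tilde F_t$, and is infinite if there is none.

**Proposition 1.** If $x$ is uniform on $\mathcal P$ and $1\le k\le n$, then
$$\mathbb P(\tau\ge k)\le(n/s)^k.$$

*Proof.* A face $F$ of dimension $d$ is the union of the pyramids with apex $c_F$ over its facets $F'$. The map $(\rho,z)\mapsto(1-\rho)c_F+\rho z$ on $(0,1)\times F'$ has Jacobian proportional to $\rho^{d-1}$.

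So if $X_t$ is uniform on $F$, the next step is almost surely defined and $R_t$ has distribution function $\rho^d$. Moreover, given $R_t$ and $F_{t+1}$, the point $X_{t+1}$ is uniform on $F_{t+1}$. By induction $R_0,\dots,R_{n-1}$ are independent, with $\mathbb P(R_t\le\rho)=\rho^{n-t}$.

By (2) and (3), $\tau\ge k$ forces $R_t>1-1/s$ for all $t<k$. Each of these events has probability $1-(1-1/s)^{n-t}\le n/s$. ∎

## IV. Approximating polytopes

We next show that the set $\{\tau<k\}$ consists of few simplices, and then that the resulting count is essentially optimal.

### A. Discretization

A *flag of length $t$* is a sequence $\sigma=(F_0,\dots,F_t)$ in which $F_0=\mathcal P$ and each $F_{i+1}$ is a facet of $F_i$. A point *follows* $\sigma$ if the first $t$ steps of its chain are defined and visit these faces.

Fix a flag of length $t<n$. Write $c_i=c_{F_i}$ and $u_{F_t}^{-1}(y)=c_t+Ey$. Since $c_i\notin\operatorname{aff}F_{i+1}$, the vectors $c_i-c_t$ for $i<t$ and the columns of $E$ form a basis of $\mathbb R^n$. Hence there are unique affine functions $\lambda_0^\sigma,\dots,\lambda_t^\sigma$ and $w^\sigma:\mathbb R^n\to\mathbb R^{n-t}$ with
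$$x=\sum_{i=0}^t\lambda_i^\sigma(x)c_i+Ew^\sigma(x),\qquad\sum_{i=0}^t\lambda_i^\sigma(x)=1. \tag{4}$$

**Lemma 2.** A point $x$ follows $\sigma$ if and only if all $\lambda_i^\sigma(x)$ are positive and $w^\sigma(x)/\lambda_t^\sigma(x)$ is interior to $u_{F_t}(F_t)$. In that case
$$u_{F_t}(X_t)=w^\sigma(x)/\lambda_t^\sigma(x).$$

*Proof.* If $x$ follows $\sigma$, then iterating (3) gives
$$x=\sum_{i<t}R_0\cdots R_{i-1}(1-R_i)c_i+R_0\cdots R_{t-1}X_t.$$
Comparison with (4) proves necessity and the formula.

Conversely, put $Y_t=c_t+Ew^\sigma/\lambda_t^\sigma\in\operatorname{relint}F_t$, and for $i<t$ put
$$Y_i=\frac{\sum_{j=i}^{t-1}\lambda_j^\sigma c_j+\lambda_t^\sigma Y_t}{\sum_{j=i}^t\lambda_j^\sigma}.$$
Each $Y_i$ lies strictly between $c_i$ and $Y_{i+1}$, so $Y_i\in\operatorname{relint}F_i$ by downward induction. Since $Y_0=x$, the pairs $(F_i,Y_i)$ are the chain of $x$. ∎

Let $G_\sigma$ be the set of points that follow $\sigma$ and have $\tau=t$. The next lemma shows that the complexity of $G_\sigma$ does not depend on the number of facets.

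**Lemma 3.** There is a family of at most $10n^4s$ hyperplanes such that each of its cells is contained in $G_\sigma$ or disjoint from it.

*Proof.* Write $\sigma_i=(F_0,\dots,F_i)$. Take the hyperplanes
$$w_j^{\sigma_i}(x)=\frac ls\,\lambda_i^{\sigma_i}(x),\qquad 0\le i\le t,\quad1\le j\le n-i,\quad l\in\mathbb Z,\ |l|\le rs. \tag{5}$$
If $t\ge1$, add the hyperplanes $\lambda_i^\sigma=0$ for $0\le i\le t$. The total is at most $n^2(2rs+1)+n\le10n^4s$.

Suppose a cell $O$ contains a point $x\in G_\sigma$. Then all $\lambda_i^\sigma$ are positive on $O$. By (5) with $i=t$, the map $w^\sigma/\lambda_t^\sigma$ sends $O$ into a single open grid cube. This cube belongs to the core because $x\in G_\sigma$. By Lemma 2, every point of $O$ follows $\sigma$ and has $X_t\in\tilde F_t$.

Now let $i<t$. Every point of $O$ follows $\sigma_i$, so $\lambda_i^{\sigma_i}>0$ on $O$. By Lemma 2 and (5), $u_{F_i}(X_i)$ stays in a single open grid cube as the starting point ranges over $O$. This cube misses the core, since the chain of $x$ does not stop at time $i$. Hence $O\subseteq G_\sigma$. ∎

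**Lemma 4.** The closures of the bounded cells of $h$ hyperplanes in $\mathbb R^n$ can be cut into at most $(2h)^n$ simplices in total. The cells and simplices can be listed in time $(2h)^n$ times a polynomial in the total length of the equations.

*Proof.* Cut a polytope recursively by joining a relative interior point to the simplices of each facet. This gives one simplex for each complete chain of faces $G_n\supset\dots\supset G_0$.

For a cell, $\operatorname{aff}G_{j-1}$ is the intersection of $\operatorname{aff}G_j$ with one of the hyperplanes. So over all cells there are at most $h^n$ sequences of affine hulls. Such a sequence determines $G_0$. Given $G_{j-1}$ and $\operatorname{aff}G_j$, there are at most two choices for $G_j$, one on each side of $G_{j-1}$. This proves the count.

The cells number at most $(h+1)^n$. They are found by inserting the hyperplanes one at a time and testing each current cell by linear programming. The recursion then uses polynomially many linear programs per simplex. ∎

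**Proposition 2.** Let $\mathcal P$ have at most $m$ facets and let $1\le k\le n$. Then $\mathcal P$ has an $\varepsilon$-packing of size at most
$$2(40n^5)^n\,m^{k-1}\varepsilon^{-n/k}. \tag{6}$$
Consequently, every $n$-dimensional polytope with at most $4nm$ facets has an $(\varepsilon/64)$-packing of size at most $n^{O(n)}e^{2\Psi}$. In each case the packing can be computed in time $(L/\varepsilon)^{O(1)}$ times the stated bound.

*Proof.* Take $s=\lceil n\varepsilon^{-1/k}\rceil\le2n\varepsilon^{-1/k}$. By Proposition 1, the set $\{\tau<k\}$ contains all but a fraction $\varepsilon$ of the volume. It is the disjoint union of the sets $G_\sigma$ over flags of length less than $k$, and there are at most $2m^{k-1}$ such flags. By Lemmas 3 and 4, each $G_\sigma$ agrees up to a null set with a union of at most $(20n^4s)^n$ simplices with disjoint interiors. This proves (6).

To compute the packing, list the flags by linear programming. For each flag, list the cells of Lemma 3 and test each cell by running the chain from one of its points. Every $u_F$ is computed directly from the input inequalities, and (4) takes one matrix inversion, so all numbers have polynomial length.

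If $\ln\frac1\varepsilon\le n\ln m$, take $k=\big\lceil\sqrt{n\ln(1/\varepsilon)/\ln m}\big\rceil$. Then $k\le n$ and $m^{k-1}\varepsilon^{-n/k}\le e^{2\Psi}$. Otherwise, cut the whole polytope into at most $m^n=e^\Psi$ simplices by the recursion in Lemma 4. With this choice held fixed, replacing $(m,\varepsilon)$ by $(4nm,\varepsilon/64)$ multiplies either bound by at most $(256n)^n$. ∎

### B. A lower bound

**Proposition 3.** Let $k,D\ge1$ and $M\ge2$ be integers with $k(D+1)\le n$. There is an $n$-dimensional polytope $\mathcal P$ with at most $kM^D+2n$ facets and the following property. The convex hull of any set of at most $\frac12(M/2)^{kD}$ points of $\mathcal P$ misses at least a fraction $\frac12(kDM^2)^{-k}$ of its volume.

*Proof.* For $v\in\{0,\dots,M-1\}^D$ and $(y,z)\in\mathbb R^D\times\mathbb R$, define the affine function
$$\ell_v(y,z)=z-2v\cdot y+|v|^2=z-|y|^2+|y-v|^2.$$
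Let $Q$ be defined by $y\in[-\frac12,M-\frac12]^D$, $z\le DM^2$, and $\ell_v\ge0$ for all $v$. Since $\ell_0=z$, we have $\operatorname{vol}Q\le DM^{D+2}$. The polytope $\mathcal P=Q^k\times[0,1]^{n-k(D+1)}$ has at most the stated number of facets.

The sets
$$O_v=\{(y,z):\|y-v\|_\infty<\tfrac12,\ 0\le\ell_v<\tfrac1k\}$$
are disjoint and have volume $1/k$. They lie in $Q$, because $v$ is the lattice point nearest to $y$ and $z\le1+|y|^2\le DM^2$.

If $v_j\ge v'_j+2$ for some $j$, then on $Q$
$$\ell_{v'}+\ell_v=\ell_{v'+e_j}+\ell_{v-e_j}+2(v_j-v'_j-1)\ge2.$$
Hence a point of $Q$ satisfies $\ell_v<1$ for at most $2^D$ values of $v$.

For each of the $M^{kD}$ tuples $(v^1,\dots,v^k)$, consider the open half-space $\sum_i\ell_{v^i}(y^i,z^i)<1$. Each point of $\mathcal P$ lies in at most $2^{kD}$ of these half-spaces. So at least half of them contain none of the given points, and those are disjoint from the convex hull.

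The half-space of a tuple contains $O_{v^1}\times\dots\times O_{v^k}\times[0,1]^{n-k(D+1)}$. These products are disjoint, and each has at least a fraction $(kDM^{D+2})^{-k}$ of the volume of $\mathcal P$. Summing over half of the tuples gives the result. ∎

### C. Error bounds

**Theorem 1.** There are absolute constants $c,C>0$ such that for all $n\ge2$, $m\ge2n$ and $0<\varepsilon\le1/2$,
$$c(\Psi+n\ln n)-C\ \le\ \ln N(n,m,\varepsilon)\ \le\ 2\Psi+Cn\ln n.$$

*Proof.* The upper bound is Proposition 2. For the lower bound we prove two estimates.

By Hadamard's inequality, a simplex in the unit cube has volume at most $n^{n/2}/n!$. Hence $N\ge\frac12(\sqrt n/e)^n$, and so
$$\ln N\ge\tfrac14n\ln n-O(1). \tag{7}$$

We claim also that
$$\ln N\ge\Psi/12-O(n\ln n). \tag{8}$$
Put $M=\lfloor e^{\Psi/(4n)}\rfloor$. If $M<3n$, then (8) is trivial, so assume $M\ge3n$. Let $\kappa=\max\{1,\Psi/\ln m\}$. The definition of $\Psi$ gives
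$$\kappa\le n,\qquad\Psi/\kappa\le\ln m,\qquad\kappa\Psi/n\le\ln(1/\varepsilon).$$
Take $k=\lceil\kappa/4\rceil$ and $D=\lfloor n/k\rfloor-1$. Then $k\le\min\{\kappa,n/2\}$, $D\ge1$ and $n/3\le kD\le n$. Moreover,
$$kM^D+2n\le M^{D+1}\le e^{\Psi/\kappa}\le m,$$
$$2(kDM^2)^k<M^{3k}\le e^{\kappa\Psi/n}\le1/\varepsilon.$$
An $\varepsilon$-packing of the polytope in Proposition 3 must therefore have more than $\frac12(M/2)^{n/3}$ vertices. Each simplex has $n+1$ vertices, and (8) follows.

A weighted average of (7) and (8), with a sufficiently small constant weight on (8), gives the lower bound. ∎

The case $\varepsilon=1/m$ is an approximate version of the upper bound theorem [4].

**Corollary 1.** Every $n$-dimensional polytope with $m$ facets has a set of at most $n^{O(n)}m^{2\sqrt n}$ vertices whose convex hull contains all but $1/m$ of its volume. For fixed $n$ and $m\to\infty$, the exponent cannot be lowered below $\sqrt{n/2}-2$.

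*Proof.* Take a $(1/m)$-packing from Proposition 2. By Carathéodory's theorem, each of its vertices lies in the convex hull of $n+1$ vertices of the polytope.

For the second statement we may assume $n\ge8$. Apply Proposition 3 with $k=\lfloor\sqrt{n/2}\rfloor-1$ and $D=2k+1$, and let $M\to\infty$. Then $m$ has order $M^{2k+1}$, so a missed fraction of order $M^{-2k}$ exceeds $1/m$. Hence on the order of $m^k$ points are needed. ∎

## V. Evaluating Gaussian probabilities

**Remark 1.** A Gaussian vector with rational mean and rational, possibly singular, covariance has the law of $\mu+BZ$. Here $B$ is a rational $n\times n$ matrix, and $Z$ has independent centered coordinates with rational variances in $[1,4]$. This follows from symmetric Gaussian elimination and scaling by powers of two. Replacing the polyhedron by its preimage, we may assume that the Gaussian measure $\gamma$ has density proportional to $e^{-q}$, where
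$$q(x)=\tfrac12\sum_i\alpha_ix_i^2,\qquad\tfrac14\le\alpha_i\le1.$$

### A. Relative error

**Proposition 4.** Let $\mathcal P$ be a polyhedron with nonempty interior and at most $m+2n$ inequalities. It has a packing of size at most $n^{O(n)}e^{2\Psi}/\varepsilon$ whose union has Gaussian measure at least $(1-\varepsilon/4)\gamma(\mathcal P)$. The packing can be computed in time $n^{O(n)}e^{2\Psi}(L/\varepsilon)^{O(1)}$.

*Proof.* Let $x^*$ minimize $q$ on $\mathcal P$. For rational data it can be computed exactly in polynomial time [23]. Put $\mathcal P'=\mathcal P-x^*$, $g=\nabla q(x^*)$, and
$$V(y)=q(x^*+y)-q(x^*)=g\cdot y+q(y),\qquad I=\int_{\mathcal P'}e^{-V}.$$
Optimality gives $g\cdot y\ge0$ on $\mathcal P'$. Since $V(y/2)\le V(y)/2$ and $\frac12\mathcal P'\subseteq\mathcal P'$, we have $\int_{\mathcal P'}e^{-V/2}\le2^nI$. For $\Lambda=2n+2\lceil\log_2(8/\varepsilon)\rceil$ it follows that
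$$\int_{\mathcal P'\cap\{V>\Lambda\}}e^{-V}\le e^{-\Lambda/2}2^nI\le\varepsilon I/8.$$
On the rest of $\mathcal P'$ we have $0\le g\cdot y\le\Lambda$ and $|y_i|\le\sqrt{8\Lambda}\le\Lambda$.

Divide $[-\Lambda,\Lambda]^n$ into cubes of side $1/(n\Lambda)$. Intersect each cube with $\mathcal P'$ and, if $g\ne0$, with each slab $j\le g\cdot y\le j+1$ for $j=0,\dots,\Lambda-1$. Discard pieces with empty interior. By (1), at most $\Lambda(2n\Lambda^2)^n\le n^{O(n)}/\varepsilon$ pieces remain.

Each piece has at most $m+4n+2\le4nm$ facets, and $V$ varies by at most $2$ on it. The $(\varepsilon/64)$-packing of Proposition 2 therefore misses at most a fraction $e^2\varepsilon/64\le\varepsilon/8$ of the integral over the piece. The union of these packings, translated by $x^*$, is the required packing. ∎

**Theorem 2.** Let $X$ be a Gaussian vector in $\mathbb R^n$ and let $A$ have $m$ rows. A deterministic algorithm decides whether $\mathbb P(AX\le b)=0$, and otherwise returns a rational number within $\varepsilon$ of $\ln\mathbb P(AX\le b)$. Its running time is at most
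$$n^{O(n)}e^{2\Psi}(L/\varepsilon)^{O(1)}\le n^{O(n)}\exp\Big(2\sqrt{n\ln m\ln\tfrac1\varepsilon}\Big)(L/\varepsilon)^{O(1)}.$$
The same statement holds for the volume of a polytope given by $m$ inequalities.

*Proof.* After the reduction in Remark 1, the probability vanishes exactly when $\mathcal P$ has empty interior, which linear programming decides. Otherwise compute the packing of Proposition 4, and keep the notation of its proof.

On the packing, $0\le V\le U:=n\Lambda^2$. The polynomial $\sum_{j<8U}(-V)^j/j!$ differs from $e^{-V}$ by at most
$$U^{8U}/(8U)!\le e^{-8U}\le\tfrac\varepsilon8e^{-V}.$$
We integrate it exactly over each simplex. To do so, map the standard simplex onto that simplex, expand in monomials, and use $\int t^a\,dt=\prod_ia_i!/(n+\sum_ia_i)!$. There are at most $(16U+1)^n\le n^{O(n)}/\varepsilon$ monomials, and their coefficients have polynomial length.

Round each of these positive integrals to a dyadic rational with relative error at most $\varepsilon/8$, and add them. The sum $\hat I$ satisfies $|\hat I/I-1|\le\varepsilon/2$, so $|\ln\hat I-\ln I|\le2\varepsilon/3$. Finally,
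$$\ln\gamma(\mathcal P)=\ln I-q(x^*)+\tfrac12\sum_i\ln\frac{\alpha_i}{2\pi}.$$
Substitute $\hat I$ and evaluate the right side to within $\varepsilon/3$.

For the volume, add the rounded volumes of the simplices in Proposition 2. ∎

### B. An explicit cubature rule

If additive error suffices, the packing need not be computed. Let $\gamma$ now be the standard Gaussian measure, with density $\phi$, and let $\beta=\sqrt{2\ln(8n/\varepsilon)}$. For a prime $p>n$ and $t=0,\dots,p-1$, define
$$z_t=(t,t^2,\dots,t^n)\bmod p,\qquad x_t=\beta\big(2z_t/p-(1,\dots,1)\big),$$
$$\nu(S)=\frac{(2\beta)^n}p\sum_{t=0}^{p-1}\phi(x_t)\mathbf 1_S(x_t).$$

**Theorem 3.** There is $p_0=n^{O(n)}e^{6\Psi}(m/\varepsilon)^{O(1)}$ such that, for every prime $p\ge p_0$ and every polyhedron $\mathcal P$ with $m$ inequalities,
$$|\nu(\mathcal P)-\gamma(\mathcal P)|\le\varepsilon.$$

*Proof.* The box $\Omega=[-\beta,\beta]^n$ has $\gamma(\Omega)\ge1-\varepsilon/4$. Let $N$ be the size bound in Proposition 4, and let $\eta$ be the error bound of Lemma 6 in the Appendix. Apply that lemma to the interior of each simplex of a packing. This shows that every polytope $Q\subseteq\Omega$ with at most $m+2n$ inequalities satisfies
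$$\nu(\operatorname{int}Q)\ge(1-\varepsilon/4)\gamma(Q)-N\eta. \tag{9}$$
Taking $Q=\mathcal P\cap\Omega$ gives $\nu(\mathcal P)\ge\gamma(\mathcal P)-\varepsilon/2-N\eta$.

For the other direction we may assume that no row of $A$ is zero. Let $Q_j$ consist of the points of $\Omega$ that satisfy the first $j-1$ inequalities and the reverse of the $j$th. The interiors of $Q_1,\dots,Q_m$ are disjoint from each other and from $\mathcal P$, and they cover $\Omega\setminus\mathcal P$ up to a null set. Lemma 6 also gives $\nu(\mathbb R^n)\le1+\eta$. Summing (9) over the $Q_j$ yields
$$\nu(\mathcal P)\le\gamma(\mathcal P)+\varepsilon/2+(mN+1)\eta.$$
As in (1), $\beta^n\le n^{O(n)}/\varepsilon$ and $(\ln p)^{O(n)}\le n^{O(n)}p^{1/6}$. Hence $\eta\le n^{O(n)}\varepsilon^{-1}p^{-1/3}$, and $(mN+1)\eta\le\varepsilon/2$ for $p\ge p_0$. ∎

## VI. Approximating Bellman's equation

Consider a system with a given initial state $x_0\in\mathbb R^n$ and dynamics
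$$x_{t+1}=A_tx_t+b_t+a_t\xi_t,\qquad t=0,\dots,T-1,$$
where the $\xi_t$ are independent standard normal scalars. Vector noise is included by splitting a step into several. Let $S_0,\dots,S_T$ be polyhedra with $m$ inequalities in total. The probability that $x_t\in S_t$ for all $t$ is $J_0(x_0)$, where
$$J_T=\mathbf 1_{S_T},\qquad J_t=\mathcal B_tJ_{t+1},\qquad(\mathcal B_tf)(x)=\mathbf 1_{S_t}(x)\,\mathbb Ef(A_tx+b_t+a_t\xi_t).$$
The integration problem in [1] is the case $A_t=I$, $b_t=0$ with only a terminal constraint.

Applying Theorem 2 to the whole noise sequence would put $\sqrt T$ in the exponent. Instead, we represent each $J_t$ by a short average of indicators of polyhedra, and use Theorem 2 in dimension $n$ to choose them.

**Lemma 5.** Let $f_1,\dots,f_H$ be indicator functions on a probability space, with average $f$. Suppose each $\langle f_i,f_j\rangle$ is known to within $1/(4K)$. In polynomial time one can choose indices $i_1,\dots,i_K$, with repetition allowed, such that
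$$\Big\|\frac1K\sum_{l=1}^Kf_{i_l}-f\Big\|_2\le\sqrt{3/K}.$$

*Proof.* The functions $g_i=f_i-f$ have norm at most $1$ and sum to zero. Their inner products are known to within $1/K$. Given $h_l=g_{i_1}+\dots+g_{i_l}$, choose $i_{l+1}$ to minimize the computed value of $\langle h_l,g_i\rangle$.

Some true value is nonpositive, so the true value at the chosen index is at most $2l/K$. Thus $\|h_{l+1}\|_2^2\le\|h_l\|_2^2+4l/K+1$. Summing gives $\|h_K\|_2^2\le3K$. ∎

**Theorem 4.** The probability $\mathbb P(x_t\in S_t\text{ for all }t)$ can be computed deterministically to additive error $\varepsilon$ in time
$$n^{O(n)}\exp\Big(O\big(\sqrt{n\ln m\,\ln(T/\varepsilon)}\big)\Big)(L/\varepsilon)^{O(1)}.$$
No stability or nondegeneracy assumption is needed.

*Proof.* Let $\gamma_t$ be the law of $x_t$ without constraints, and let $\|\cdot\|_t$ be the norm of $L^2(\gamma_t)$. Each $\gamma_t$ is Gaussian, possibly singular, with rational mean and covariance of polynomial length. Jensen's inequality gives
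$$\|\mathcal B_tf\|_t\le\|f\|_{t+1}. \tag{10}$$

Let $K=\lceil(4T/\varepsilon)^2\rceil$, and let $\Phi$ be the standard normal distribution function. Compute rationals $\zeta_1,\dots,\zeta_K$ of length $O(\ln K)$ with $(j-1)/K<\Phi(\zeta_j)<j/K$. The fraction of them in any interval is within $2/K$ of its Gaussian probability.

We construct functions $\hat J_t$ backwards in time, each an average of $K$ indicators of polyhedra. Start with $\hat J_T=J_T$. Given $\hat J_{t+1}=\frac1K\sum_i\mathbf 1_{P_i}$, form the $K^2$ polyhedra
$$Q_{ij}=S_t\cap\{x:A_tx+b_t+a_t\zeta_j\in P_i\},$$
and let $f$ be the average of their indicators. For fixed $x$ and $i$, the noise values that lead into $P_i$ form an interval. Hence
$$\sup_x|f(x)-\mathcal B_t\hat J_{t+1}(x)|\le2/K.$$

Use Theorem 2 to compute every $\gamma_t(Q_{ij}\cap Q_{i'j'})$ to within $1/(4K)$. Let $\hat J_t$ be the average of the $K$ indicators selected by Lemma 5. By (10),
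$$\|\hat J_t-J_t\|_t\le\sqrt{3/K}+2/K+\|\hat J_{t+1}-J_{t+1}\|_{t+1}.$$
Since $\gamma_0$ is the point mass at $x_0$, we obtain $|\hat J_0(x_0)-J_0(x_0)|\le4T/\sqrt K\le\varepsilon$.

Each polyhedron that occurs is the set of states from which one fixed noise sequence satisfies all remaining constraints. It therefore has at most $m$ inequalities, with coefficients of polynomial length. We make at most $TK^4$ calls to Theorem 2, each in dimension $n$, with at most $2m$ inequalities and accuracy of order $1/K$. Since $T\le L$, the time bound follows. ∎

## VII. Conclusion

The number of simplices needed to fill most of a polytope is governed by $\sqrt{n\ln m\ln(1/\varepsilon)}$ throughout the range between gridding and exact triangulation. As a result, Gaussian probabilities of polyhedra and of linear path constraints can be evaluated with a priori error bounds, at inverse polynomial accuracy, with an exponent of order $\sqrt n$.

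These are complexity bounds, and we report no numerical experiments. The factor $n^{O(n)}$ is large, and randomized methods remain much faster. The lower bound in Theorem 1 concerns packings and does not rule out faster deterministic algorithms of another kind. It remains open to determine the leading constant of the exponent in Corollary 1, which lies between $1/\sqrt2$ and $2$, and to extend Theorem 4 to optimization over feedback policies.

## VIII. Appendix

*Proof of Lemma 1.* We use the weak Löwner–John theorem [22, Section 4.6]. For a $d$-dimensional polytope $F$, there are a point $c$ and a positive definite quadratic form $q$ on $\operatorname{aff}F-c$ with
$$\{q\le1\}\subseteq F-c\subseteq\{q\le d(d+1)^2\}.$$
For rational data, rational $c$ and $q$ can be found in polynomial time.

By completing squares and scaling by powers of two, write $q=\sum_j\delta_ju_j^2$ with $\frac1{4d}\le\delta_j\le\frac1d$. Then $\|u\|_\infty\le1$ implies $q\le1$. On $F-c$ we have $|u_j|\le2d(d+1)\le4n^2$. ∎

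**Lemma 6.** Let $S$ be an intersection of at most $n+1$ open half-spaces, with $S=\mathbb R^n$ allowed. In the notation of Section V-B,
$$|\nu(S)-\gamma(S\cap[-\beta,\beta]^n)|\le\eta:=\beta^n(n\ln p)^{O(n)}/\sqrt p.$$

*Proof.* For a function $f$ on $\{0,\dots,p-1\}^n$, let $\|f\|_*$ be the sum of the absolute values of its Fourier coefficients on $\mathbb Z_p^n$. Weil's bound [24] states that $|\sum_te^{2\pi i\psi(t)/p}|\le(d-1)\sqrt p$ for a polynomial $\psi$ over $\mathbb Z_p$ of degree $1\le d<p$. Hence
$$\Big|\frac1p\sum_tf(z_t)-\frac1{p^n}\sum_zf(z)\Big|\le\frac n{\sqrt p}\|f\|_*. \tag{11}$$
We apply this to $f(z)=\mathbf 1_S(x)e^{-|x|^2/2}$, where $x=\beta(2z/p-(1,\dots,1))$.

Summing geometric series gives two standard estimates. A plane wave $e^{i\omega\cdot z}$ with any $\omega\in\mathbb R^n$ has norm $\|\cdot\|_*$ at most $(O(\ln p))^n$. The Fourier coefficients of an interval in $\mathbb Z_W$ have absolute sum $O(\ln W)$.

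By Cramer's rule, any half-space agrees on the grid with one whose coefficients are integers of size $p^{O(n)}$. Taking $W=p^{O(n)}$, its indicator is therefore a combination of plane waves with total absolute weight $O(n\ln p)$. The Gaussian factor is a mixture of plane waves with total absolute weight $1$. Products of plane waves are plane waves, so $\|f\|_*\le(n\ln p)^{O(n)}$.

The function $\mathbf 1_S(x)e^{-|x|^2/2}$ has total variation at most $2$ on every line. Replacing sums by integrals one coordinate at a time shows that its grid average is within $2n/p$ of its average over the box. Combining this with (11) and multiplying by $(2\beta)^n(2\pi)^{-n/2}$ proves the lemma. ∎
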